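\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\OP}{O_{\Pi}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle_{\ell}}

\title{Non-Gaussian posteriors and ReLU networks at large depths:\\ the exponent $7/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference with a network of width $n$ can be expanded in $1/n$ around Gaussian-process regression, and the expansion is commonly expected to work when $n$ is much larger than the depth $L$. We prove that ReLU networks interpolating a fixed dataset need far more width. For generic labels the predictive distribution approaches the Gaussian-process one when $n\gg L^{7/2}$, and becomes singular to it when $L^3\ll n\ll L^{7/2}$. We compute the crossover exactly, and no fixed order of the expansion reproduces it. The posterior mean has threshold $n\asymp L^3$. Its correction is an explicit multiple of $L^6/n^2$ throughout $L^3\ll n\ll L^4/\log L$, where the $1/n$ term is negligible in comparison.
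\end{abstract}

\section{Descent}

A perturbative expansion is useful only once its small parameter is known. Infinitely wide neural networks are Gaussian processes~\cite{Neal,Lee,Matthews}, and Yaida~\cite{Yaida} computed the $1/n$ corrections to their priors and to their noiseless Bayesian predictions. On the strength of examples that include linear networks and single-input ReLU networks, he suggested that the corrections typically remain small when $L/n$ is small. That ratio has since become the organizing parameter of the subject~\cite{RYH,Hanin,NO}.

Here we determine how far the Bayesian half of this program extends for ReLU networks. Depth maps any finite dataset to a nearly regular simplex of diameter about $1/L$. Fitting labels of order one then costs about $L^2$ in log-likelihood, while deforming the simplex costs about $n/L$ in log-prior. The posterior therefore deforms the simplex by a relative amount $\lambda\asymp L^3/n$. To first order in $\lambda$ the deformation is affine and does not move the prediction. At second order the prediction moves by a multiple of $\lambda^2$ that is proportional to the skewness of the labels. This shift exceeds the predictive standard deviation, which is of order $1/L$, once $n\ll L^{7/2}$.

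Section~\ref{setup} states the results. Section~\ref{flow} derives the flow of the simplex under the prior. After a geometric interlude in Section~\ref{interlude}, Section~\ref{bayes} solves the flow under the posterior and proves the theorems. Section~\ref{ends} lists what remains open, and the appendices contain the supporting proofs.

\section{How wide is wide enough}\label{setup}

\subsection{Networks and their posteriors}

Fix $N\ge3$ training inputs $x_1,\dots,x_N$ and one test input $x_*$, all distinct and of the same length. Sample indices $\alpha,\beta$ run over $\{1,\dots,N,*\}$, and $\mathrm R$ denotes the training block. With $\sigma(z)=\max(z,0)$, the network is
\[
z^{(1)}_\alpha=W^{(1)}x_\alpha,\qquad z^{(\ell+1)}_\alpha=W^{(\ell+1)}\sigma(z^{(\ell)}_\alpha),\qquad \ell=1,\dots,L-1 .
\]
The hidden layers have width $n$, and the output $z^{(L)}$ is a scalar. The weights are independent centered Gaussians. They have variance $2/n$, except in the first layer, where their common variance makes each preactivation standard.

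Let $\F_\ell$ be generated by the preactivations of the first $\ell$ layers. Given $\F_{\ell-1}$, the neurons of layer $\ell$ are independent centered Gaussian vectors with covariance $\Kh^{(\ell)}$. Here $\Kh^{(1)}$ is deterministic and
\[
\Kh^{(\ell+1)}_{\alpha\beta}=\frac2n\sum_{j=1}^n\sigma(z^{(\ell)}_{j;\alpha})\sigma(z^{(\ell)}_{j;\beta}) .
\]

We observe labels $y\in\mathbb R^N$. The matrix $\Kh=\Kh^{(L)}$ is singular with positive probability, so we regulate noiseless inference by Gaussian label noise of vanishing variance $\eta$. The posterior $\Pi$ of the hidden layers then has density proportional to
\[
\Lik=\det(\Kh_{\rm RR}+\eta)^{-1/2}\exp\left[-\tfrac12y^\top(\Kh_{\rm RR}+\eta)^{-1}y\right]
\]
with respect to the prior $\PP$. The predictive law $\mathcal P$ of $z^{(L)}_*$ is the $\Pi$-mixture of the laws $\mathcal N(\widehat m,\widehat\Delta)$, where
\[
\widehat m=\Kh_{*\rm R}(\Kh_{\rm RR}+\eta)^{-1}y,\qquad
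\widehat\Delta=\Kh_{**}-\Kh_{*\rm R}(\Kh_{\rm RR}+\eta)^{-1}\Kh_{{\rm R}*}.
\]
Its mean is $m=\E_\Pi\widehat m$. Replacing $\Kh$ by its infinite-width limit defines $\Lik^\GP$, $m^\GP$, $\Delta^\GP$ and $\mathcal P^\GP=\mathcal N(m^\GP,\Delta^\GP)$.

\subsection{Three thresholds}

Let $\bar y$ be the average label and $S_k=\sum_{\alpha\le N}(y_\alpha-\bar y)^k$. We fix labels with $S_3\ne0$, and let $\eta$ depend on $L$ in any way with $e^{-L}\le\eta\le L^{-3}$. Limits are taken as $L\to\infty$ with $n=n(L)$ unless stated otherwise, and $A\ll B$ means $A/B\to0$.

\begin{theorem}[Posterior mean]\label{thm:mean}\leavevmode
\begin{enumerate}
\item[(a)] If $n\gg L^3$, then $m-m^\GP\to0$. If $L^3/n$ tends to a sufficiently small positive number, then $\liminf|m-m^\GP|>0$.
\item[(b)] If $L^3\ll n\ll L^4/\log L$, then
\begin{equation}\label{MEAN}\tag{MEAN}
m-m^\GP=-\bigl(1+o(1)\bigr)\,\frac{2S_2S_3}{1215\,\pi^4N}\,\frac{L^6}{n^2}.
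\end{equation}
\item[(c)] For every large fixed $L$, $\ \limsup_{n\to\infty}n\,|m-m^\GP|\le CL^2\log L$, where $C$ does not depend on $L$ or $\eta$.
\end{enumerate}
\end{theorem}

Part (c) bounds the coefficient of $1/n$, whose noiseless form is Equation~(NGPM) of Ref.~\cite{Yaida}. In the whole window of part (b), the first-order correction thus removes a vanishing fraction of the Gaussian-process error.

\begin{theorem}[Predictive law]\label{thm:law}
If $n\gg L^3$ and $L^{7/2}/n\to x\in[0,\infty]$, then
\begin{equation}\label{LAW}\tag{LAW}
d_{\rm TV}(\mathcal P,\mathcal P^\GP)\longrightarrow
\operatorname{erf}\left(\frac{S_2|S_3|\,x^2}{3645\,\pi^5\sqrt{N(N+1)}}\right).
\end{equation}
Moreover, whenever $L\log L\ll n\ll L^{7/2}$ and $\eta=L^{-3}$, there are numbers $0<\varkappa_L\le1$ such that the distance tends to $1$ for the labels $\varkappa_Ly$.
\end{theorem}

\begin{corollary}[No fixed order suffices]
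Fix $k$, and let $\mathcal P_{0,L},\dots,\mathcal P_{k,L}$ be any finite signed measures that do not depend on $n$. There is an $x>0$ such that $d_{\rm TV}(\mathcal P,\sum_{i\le k}n^{-i}\mathcal P_{i,L})$ does not tend to zero along $n=\lfloor L^{7/2}/x\rfloor$.
\end{corollary}

\subsection{Related work}

At fixed depth, posteriors converge to their Gaussian-process limits~\cite{Hron}. Rates of order $1/n$ and higher-order expansions for priors, in several cases with consequences for posteriors, are proved in Refs.~\cite{Favaro,Trevisan,CP,Celli,NO}. These results do not identify the depth at which inference breaks down.

For deep linear networks the noiseless posterior mean does not depend on the width~\cite{LS,HZ1}. The closest work to ours is that of Hanin and Zlokapa~\cite{HZ2} and Hanin and Jiang~\cite{HJ}, on activations shaped toward the identity. There the effective parameter is $LN/n$, and Ref.~\cite{HJ} finds the noiseless mean unchanged at first order in it. We treat the unshaped ReLU, find a different parameter, and compute the second order.

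The $1/L$ collapse of ReLU angles was established in Ref.~\cite{HDR}, and its fluctuations under the prior are studied in Refs.~\cite{JN,LN}. Section~\ref{flow} is a pathwise, many-input version of that picture. Matzberger and Prochno~\cite{MP} refine the angle asymptotics and meet the widths $L^2$ and $L^3$ in an input-recovery problem under the prior. The competition between a sharp likelihood and large deviations of the kernel appears at fixed depth in Ref.~\cite{PTZ}.

\section{Angular flow}\label{flow}

The estimates below hold for all labels with $s:=\sqrt{S_2}>0$ and $|\bar y|\le Bs$. The constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $B$ and on the inputs, and $L$ is large. Set
\[
r=\frac Ln,\qquad \iota=\frac{\log L}{L}.
\]
We use two orthogonal zero-sum vectors in $\mathbb R^{N+1}$:
\[
\nu=\frac1s(y_1-\bar y,\dots,y_N-\bar y,0),\qquad \mu=\left(-\tfrac1N,\dots,-\tfrac1N,1\right).
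\]
Thus $|\nu|=1$. We write $\kappa=\sum_\alpha\nu_\alpha^3=S_3/s^3$ for the skewness.

\subsection{The shrinking simplex}

In each layer put $q_\alpha=\Kh_{\alpha\alpha}$ and $d_{\alpha\beta}=1-\Kh_{\alpha\beta}/\sqrt{q_\alpha q_\beta}$. At infinite width $q_\alpha=1$ and $d=\delta$, where~\cite{CS}
\[
\delta^{(\ell+1)}_{\alpha\beta}=F(\delta^{(\ell)}_{\alpha\beta}),\qquad
F(1-\cos\theta)=1-\cos\theta-\frac{\sin\theta-\theta\cos\theta}{\pi}.
\]
Let $\varepsilon_\ell=\delta^{(\ell)}_{12}$, and use $t_\ell=\sqrt{\varepsilon_L/\varepsilon_\ell}$ as the time variable. Appendix~\ref{app:flow} shows that, for $\alpha\ne\beta$,
\begin{equation}\label{simplex}
\begin{gathered}
\delta^{(\ell)}_{\alpha\beta}\asymp\ell^{-2},\qquad
\delta^{(\ell)}_{\alpha\beta}=\varepsilon_\ell\,[1+O(1/\ell)],\qquad
\varepsilon_L=\frac{9\pi^2}{2L^2}[1+O(\iota)],\\
t_\ell\asymp \ell/L,\qquad t_\ell=\ell/L+O(\iota),\qquad 0<t_{\ell+1}-t_\ell\le C/L .
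\end{gathered}
\end{equation}
The deformation of the simplex is the symmetric matrix $u^{(\ell)}$ with zero diagonal and entries $u_{\alpha\beta}=d_{\alpha\beta}/\delta_{\alpha\beta}-1$. Let $T$ be the first layer at which some $q_\alpha$ vanishes or $|u|>u_0$, for a small constant $u_0$ chosen below. The event $\{\ell<T\}$ lies in $\F_{\ell-1}$.

\subsection{One layer of noise}

On $\{\ell<T\}$, describe a neuron of layer $\ell$ by
\[
g_\alpha=\frac{z_\alpha}{\sqrt{q_\alpha}},\quad
\gamma=\frac1N\sum_{\alpha\le N}g_\alpha,\quad
h_\alpha=\frac{g_\alpha-\gamma}{\sqrt{\varepsilon_\ell}},\quad
\chi=(\gamma,h),\quad I=2\cdot1_{\{\gamma>0\}} .
\]
Write $\av{\cdot}$ for its prior average given $\F_{\ell-1}$. Since $\av{g_\alpha g_\beta}=1-d_{\alpha\beta}$, bounded zero-sum vectors $v,v'$ satisfy
\begin{equation}\label{cov}
\av{(v\cdot h)(v'\cdot h)}=v\cdot v'-v^\top uv'+O(1/\ell),\quad
\av{\gamma h}=O(1/\ell),\quad \av{\gamma^2}=1+O(1/\ell).
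\end{equation}
The covariance of $\chi$ is therefore within $O(|u|+1/\ell)$ of that of a \emph{reference law}. Under this law $\gamma$ is standard and independent of $h$, and $v\cdot h$ has variance $|v|^2$. The reference law is nondegenerate on the subspace $\sum_{\alpha\le N}h_\alpha=0$. Choose $u_0$ and $\ell_0$ so that the two covariances are within a factor of two for $\ell_0\le\ell<T$.

Call a sequence $f=(f_\ell)_{\ell<L}$ of functions of $\chi$ \emph{admissible} if $f_\ell$ is determined by $\F_{\ell-1}$, vanishes for $\ell\ge T$, and otherwise satisfies $\av{f_\ell}=0$ and $|f_\ell|\le C(1+|\chi|^2)$. Let $\bar f_\ell$ be the average of $f_\ell$ over the $n$ neurons of layer $\ell$, and let $M^f=\sum_{\ell<L}\bar f_\ell$. With $\sigma_\alpha=\sigma(g_\alpha)$, the basic examples are
\[
a_\alpha=2\sigma_\alpha^2-1,\qquad
b_{\alpha\beta}=\frac{(\sigma_\alpha-\sigma_\beta)^2-F(d_{\alpha\beta})(\sigma_\alpha^2+\sigma_\beta^2)}{F(\delta_{\alpha\beta})},\qquad
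a'_{\alpha\beta}=\frac{a_\alpha-a_\beta}{\sqrt{F(\delta_{\alpha\beta})}},
\]
for $\alpha\ne\beta$, with $b_{\alpha\alpha}=0$. They are admissible because $\sigma$ is Lipschitz, $\av{\sigma_\alpha^2}=\frac12$, and $\av{(\sigma_\alpha-\sigma_\beta)^2}=F(d_{\alpha\beta})$.

The kink of the ReLU matters only on the set $\mathcal B=\{|\gamma|\le\sqrt{\varepsilon_\ell}\,|h|\}$. Write $f\simeq f'$ when $|f-f'|\le C(\ell^{-1}+1_{\mathcal B})(1+|\chi|^2)$.

\begin{lemma}\label{lem:neuron}
There is a $c_*>0$ such that, on $\{\ell<T\}$,
\[
\langle e^{2c_*|\chi|^2}\rangle_\ell\le C,\qquad \langle1_{\mathcal B}\,e^{2c_*|\chi|^2}\rangle_\ell\le C/\ell,\qquad
a_\alpha=I\gamma^2-1+O(|\chi|^2/\ell).
\]
For bounded zero-sum $v,v'$,
\begin{equation}\label{bform}
-v^\top b\,v'\simeq I\left[(v\cdot h)(v'\cdot h)-(v\cdot v'-v^\top uv')\gamma^2\right].
\end{equation}
\end{lemma}

\begin{proof}
The covariance of $\chi$ is bounded. This gives the first bound, and also the second for $\ell<\ell_0$. For $\ell\ge\ell_0$ the density of $\chi$ is at most $Ce^{-3c_*|\chi|^2}$, and we integrate $\gamma$ over an interval of length $O(|h|/\ell)$. The formula for $a_\alpha$ follows from $g_\alpha=\gamma+\sqrt{\varepsilon_\ell}h_\alpha$.

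Outside $\mathcal B$ every $g_\alpha$ has the sign of $\gamma$, so $(\sigma_\alpha-\sigma_\beta)^2=\frac12I\varepsilon_\ell(h_\alpha-h_\beta)^2$. Together with $F(d)=d\,[1+O(\sqrt d)]$ and \eqref{simplex}, this gives
\begin{equation}\label{bentry}
b_{\alpha\beta}\simeq I\left[\tfrac12(h_\alpha-h_\beta)^2-(1+u_{\alpha\beta})\gamma^2\right].
\end{equation}
Contracting with $-v_\alpha v'_\beta$ yields \eqref{bform}.
\end{proof}

\subsection{Master flow equation}

Collect all the averages $\bar a,\bar b,\bar a'$ of layer $\ell$ into a vector $\xi_\ell$, and define
\[
\Xi=\sum_{\ell<L}|\xi_\ell|^2,\qquad
\rho^2=\Xi+\max_{k<L}\Bigl|\sum_{\ell\le k}\xi_\ell\Bigr|^2,\qquad G=\{\rho\le\rho_0\}.
\]
The next lemma is proved in Appendix~\ref{app:flow}. In it $u^{\circ2}$ denotes the entrywise square.

\begin{lemma}\label{lem:flow}
If the constant $\rho_0$ is small enough, then on $G$ we have $T>L$, $|u^{(\ell)}|\le C\rho$, and $\log q^{(L)}_\alpha=M^{a_\alpha}+O(\Xi)$. Moreover, for $\ell\le L$,
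\begin{equation}\label{FLOW}\tag{FLOW}
t_\ell u^{(\ell)}=\sum_{j<\ell}t_{j+1}\bar b_j-\frac34\sum_{j<\ell}(t_{j+1}-t_j)(u^{(j)})^{\circ2}
+O\bigl(t_\ell(\rho^3+\Xi)+\rho\iota\bigr).
\end{equation}
\end{lemma}

\subsection{Readout}

Let $V$ be the space of zero-sum vectors supported on the training indices. Define a linear map $\D$ from symmetric matrices to $V$ by
\[
\D[u]\cdot v=-\mu^\top uv\qquad(v\in V).
\]
To first order, $\D[u]$ is the displacement of the test vertex's orthogonal projection from the center of the training face. Finally, define the coupling
\begin{equation}\label{coupling}
\lambda=\frac{r s^2}{2\varepsilon_L}=[1+O(\iota)]\,\frac{S_2}{9\pi^2}\frac{L^3}{n}.
\end{equation}
Appendix~\ref{app:readout} proves the following.

\begin{lemma}\label{lem:readout}
We have $m^\GP=\bar y+O(s/L)$ and $\Delta^\GP=\varepsilon_L[1+1/N+O(1/L)]$. In the last layer let $X=(\log q,u)$ and $\omega_\alpha=\log(q_*/q_\alpha)$. For $|X|\le c$, the ratio $\widehat m/s$ is a function of $X$ with bounded first and second derivatives, $\Lik\ge ce^{-C\lambda/r}$, and
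\begin{align}
\log\frac{\Lik}{\Lik^\GP}&=\frac\lambda r\Bigl[\sum_{\alpha\le N}\frac{\nu_\alpha y_\alpha}{s}\log q_\alpha-\nu^\top u\nu+O\bigl(|X|^2+|X|/L\bigr)\Bigr]+O(|X|),\label{readL}\\
\frac{\widehat m-m^\GP}{s}&=\D[u]\cdot\nu+\sum_{\alpha\le N}\frac{y_\alpha\omega_\alpha}{2Ns}+O\bigl(|X|(|\D[u]|+|\omega|+1/L)\bigr),\label{readm}\\
\frac{\widehat\Delta}{\Delta^\GP}&=1+\log q_*-\frac{\mu^\top u\mu}{|\mu|^2}+O\bigl(|X|^2+|X|/L\bigr).\label{readD}
\end{align}
\end{lemma}

We take $\rho_0$ small enough that this lemma applies on $G$.

\section{Interlude: stretching a simplex}\label{interlude}

Two deformations will appear. The matrix $J$ with ones off the diagonal is a uniform dilation. The matrix $p_{\alpha\beta}=\frac12(\nu_\alpha-\nu_\beta)^2$ is a stretch along the label direction. For zero-sum vectors,
\[
-v^\top Jv'=v\cdot v',\qquad -v^\top pv'=(v\cdot\nu)(v'\cdot\nu).
\]
Since $\mu\perp V$, neither deformation displaces the test vertex:
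\begin{equation}\label{null}
\D[J]=\D[p]=0 .
\end{equation}

The entrywise square in \eqref{FLOW} does displace it. The sums $\sum_\alpha\mu_\alpha\nu_\alpha^k$ equal $0,0,-1/N,-\kappa/N$ for $k=0,1,2,3$. The sums $\sum_\beta\nu_\beta^{k+1}$ equal $0,1,\kappa$ for $k=0,1,2$. The binomial theorem then gives
\begin{equation}\label{SKEW}\tag{SKEW}
\D[p^{\circ2}]\cdot\nu=-\frac14\sum_{\alpha,\beta}\mu_\alpha\nu_\beta(\nu_\alpha-\nu_\beta)^4
=-\frac14\left(\frac{4\kappa}N-\frac{6\kappa}N\right)=\frac{\kappa}{2N}.
\end{equation}
This term enters \eqref{FLOW} with a minus sign, so finite width will discount outlying labels. For $y=(1,0,0)$, for example, the deep Gaussian process predicts about $1/3$, and the finite network moves toward the majority label $0$.

\section{Posterior flow}\label{bayes}

Throughout this section we assume, for a small enough constant $c_\flat$, that
\begin{equation}\label{regime}
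\lambda,\ r,\ 1/L\le c_\flat,\qquad e^{-c_\flat/r}\le\eta\le L^{-3}.
\end{equation}
Three scales will measure the deformation and the errors in its first and second orders:
\[
\bar\lambda=\lambda+\sqrt r,\qquad
\vartheta=\sqrt{r+\lambda^3+\lambda^2\iota},\qquad
\err=\vartheta\,(\bar\lambda+L^{-1/2})+\bar\lambda\iota .
\]
Note that $\bar\lambda^2+\bar\lambda\sqrt\iota\le C\vartheta$ and $\vartheta\le C\bar\lambda$. Let $\Pi_G$ be the posterior conditioned on $G$. We write $Y=\OP(x)$ if $\|Y\|_{L^k(\Pi_G)}\le C_kx$ for every finite $k$. Such bounds can be added and multiplied.

\subsection{What the labels tilt, and what they do not}

Define the admissible sequence
\[
w_\ell=\sum_{\alpha\le N}\frac{\nu_\alpha y_\alpha}{s}\,a_\alpha-t_{\ell+1}\,\nu^\top b\,\nu ,
\]
which involves only the training inputs. Lemmas~\ref{lem:flow} and~\ref{lem:readout} give, on $G$,
\begin{equation}\label{loglik}
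\log(\Lik/\Lik^\GP)=\frac\lambda r\left[M^w+O(\rho^2+\rho\iota)\right]+O(\rho).
\end{equation}
To leading order, then, the posterior reweights each neuron by $e^{\lambda w_\ell/L}$. Appendix~\ref{app:tilt} makes this precise as follows.

\begin{lemma}\label{lem:tilt}\leavevmode
\begin{enumerate}
\item[(i)] $d\Pi/d\PP\le Ce^{1/r}$, and $\E_\Pi[1+|\widehat m|/s\,;G^c]\le Ce^{-c/r}$.
\item[(ii)] $\rho=\OP(\bar\lambda)$ and $\Xi=\OP(r+\lambda^2/L)$.
\item[(iii)] Let $f$ be admissible, and let $\varsigma\ge L^{-1/2}$ be a number with $\frac1L\sum_\ell\langle f_\ell^2e^{c_*|\chi|^2}\rangle_\ell=\OP(\varsigma^2)$. Then
\begin{equation}\label{TILT}\tag{TILT}
\max_{k<L}\Bigl|\sum_{\ell\le k}\Bigl(\bar f_\ell-\frac\lambda L\av{f_\ell w_\ell}\Bigr)\Bigr|=\OP(\vartheta\varsigma).
\end{equation}
\end{enumerate}
\end{lemma}

One can always take $\varsigma=1$, but the resulting error $\vartheta$ exceeds $\lambda^2$. To reach second order we use an exact fact: the labels cannot tilt the part of a test preactivation that is independent of the training ones. For $\ell_0\le\ell<T$, let $h^\perp$ be $h_*$ minus its Gaussian regression on $(g_1,\dots,g_N)$, and set
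\[
f^\perp_\ell=t_{\ell+1}\,I\,h^\perp\,(\nu\cdot h).
\]
Set $f^\perp_\ell=0$ in the other layers. This sequence is admissible, and we write $M^\perp=M^{f^\perp}$.

\begin{lemma}\label{lem:fresh}
$\E_\Pi M^\perp=0$ and $\E_\Pi(M^\perp)^2\le Cr$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be generated by the training preactivations of all hidden layers. Those above layer $\ell$ are functions of $z^{(\ell)}_{\rm R}$ and of weights independent of $\F_\ell$. Under $\PP$, given $\mathcal T\vee\F_{\ell-1}$, the $n$ variables $h^\perp$ of layer $\ell$ are therefore still independent centered Gaussians of bounded variance. The same holds under $\Pi$, because $\Lik$ is $\mathcal T$-measurable.

Hence the $\bar f^\perp_\ell$ are $\Pi$-martingale differences for the filtration $\mathcal T\vee\F_\ell$. Their conditional variances are at most $CA_\ell/n$, where $A_\ell$ is the layer average of $1_{\{\ell<T\}}(\nu\cdot h)^2$. By Jensen's inequality and Lemmas~\ref{lem:neuron} and~\ref{lem:tilt}(i),
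\[
e^{c_*n\,\E_\Pi A_\ell}\le Ce^{1/r}\,\E e^{c_*nA_\ell}\le e^{Cn}.
\]
Thus $\E_\Pi A_\ell\le C$, and summing over layers finishes the proof.
\end{proof}

\subsection{First order: a harmless stretch}

Write $t=t_{\ell+1}$ and $H=\nu\cdot h$. Since $\sum_\alpha\nu_\alpha y_\alpha=s$, Lemma~\ref{lem:neuron} gives
\[
w_\ell\simeq I\gamma^2-1+tI(H^2-\gamma^2)+O(|u|\gamma^2).
\]
Under the reference law, $H$ and $H'=(h_\alpha-h_\beta)/\sqrt2$ are standard with squared correlation $p_{\alpha\beta}$. Wick's theorem shows that $I^2\gamma^4$, $I^2\gamma^2(H^2-\gamma^2)$ and $I^2(H^2-\gamma^2)(H'^2-\gamma^2)$ have means $6$, $-4$ and $4+4p_{\alpha\beta}$.

For $\ell\ge\ell_0$, Gaussian averages of these fixed functions are Lipschitz in the covariance, as one sees by differentiating the density. The terms dropped by $\simeq$ contribute $O(1/\ell)$. Using \eqref{bentry} we obtain, up to errors $O(|u^{(\ell)}|+1/\ell)$,
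\begin{equation}\label{moments}
\av{a_\alpha w_\ell}=5-4t,\qquad
\av{b\,w_\ell}=(4t-4)J+4t\,p,\qquad
\av{w_\ell^2}=5-8t+8t^2 .
\end{equation}
For $\ell<\ell_0$ these estimates are trivial.

Now apply \eqref{TILT} to $b$ with $\varsigma=1$. Because $t_j$ is increasing, summation by parts gives
\[
\sum_{j<\ell}t_{j+1}\bar b_j=\lambda\int_0^{t_\ell}t\,[(4t-4)J+4tp]\,dt+\OP(t_\ell\vartheta).
\]
Here the errors from \eqref{moments} and from the Riemann sum are $O(t_\ell\lambda(\rho+\iota))=\OP(t_\ell\vartheta)$. Inserting this into \eqref{FLOW} yields
\begin{equation}\label{profile}
e_\ell:=|u^{(\ell)}-\lambda U(t_\ell)|=\OP(\vartheta+\bar\lambda\iota/t_\ell),\qquad
U(t)=\left(\tfrac43t^2-2t\right)J+\tfrac43t^2p .
\end{equation}
Since $\frac1L\sum_\ell\iota/t_\ell\le C\iota\log L\le C\sqrt\iota$, it follows that
\begin{equation}\label{averr}
e_L+\frac1L\sum_{\ell<L}e_\ell=\OP(\vartheta).
\end{equation}
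By \eqref{null} we have $\D[U(t)]=0$, and so $|\D[u^{(\ell)}]|\le Ce_\ell$.

\subsection{Second order: the prediction moves}

\begin{proposition}
Under \eqref{regime},
\begin{equation}\label{MASTER}\tag{SHIFT}
\frac{\widehat m-m^\GP}{s}=-\frac{2\kappa}{15N}\lambda^2+M^\perp+\OP(\err),\qquad
\frac{\widehat\Delta}{\Delta^\GP}=1+\frac73\lambda+\OP(\vartheta).
\end{equation}
Consequently
\begin{equation}\label{meanbound}
\Bigl|m-m^\GP+\frac{2s\kappa}{15N}\lambda^2\Bigr|\le Cs\,\err .
\end{equation}
\end{proposition}

\begin{proof}
Apply $\D[\cdot]\cdot\nu$ to \eqref{FLOW} at $\ell=L$. By Lemma~\ref{lem:tilt}(ii) the remainder is $\OP(\err)$. We treat the two sums in turn, and then the other terms of \eqref{readm}.

\emph{The noise.} By \eqref{bform},
\[
\D[b]\cdot\nu\simeq I\left[h_*(\nu\cdot h)-(\D[u]\cdot\nu)\gamma^2\right].
\]
By \eqref{cov}, the covariances of $h_*$ with $\gamma,h_1,\dots,h_N$ are $O(|\D[u]|+1/\ell)$. For $\ell\ge\ell_0$ the same bound holds for the regression coefficients. Hence the admissible sequence $f^\parallel_\ell=t_{\ell+1}\D[b]\cdot\nu-f^\perp_\ell$ satisfies
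\begin{equation}\label{fpar}
|f^\parallel_\ell|\le Ct_{\ell+1}\bigl(|\D[u^{(\ell)}]|+\ell^{-1}+1_{\mathcal B}\bigr)(1+|\chi|^2),
\end{equation}
which is trivially true for $\ell<\ell_0$ as well. On $G$, Lemma~\ref{lem:neuron} now gives
\[
\langle(f_\ell^\parallel)^2e^{c_*|\chi|^2}\rangle_\ell\le C(\rho^2+1/L),\qquad
|\langle f^\parallel_\ell w_\ell\rangle_\ell|\le C(e_\ell+1/L).
\]
Use \eqref{TILT} with $\varsigma=\bar\lambda+L^{-1/2}$, together with \eqref{averr}. We find $M^{f^\parallel}=\OP(\vartheta\varsigma+\lambda\vartheta+\lambda/L)=\OP(\err)$. The first sum thus contributes $M^\perp+\OP(\err)$.

\emph{The square.} By \eqref{averr}, replacing $u^{(j)}$ by $\lambda U(t_j)$ in the second sum costs $\OP(\bar\lambda\vartheta)$. Replacing the sum by an integral costs $O(\lambda^2/L)$. The matrix $U(t)^{\circ2}$ is $\frac{16}9t^4p^{\circ2}$ plus a combination of $J$ and $p$. By \eqref{null} and \eqref{SKEW}, the main contribution is
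\[
-\frac34\lambda^2\int_0^1\frac{16}9t^4\,\frac{\kappa}{2N}\,dt=-\frac{2\kappa}{15N}\lambda^2 .
\]

\emph{The norms.} We have $\omega_\alpha=M^{a_*-a_\alpha}+O(\Xi)$ and $|a_*-a_\alpha|\le C|\chi|^2/\ell$. So \eqref{TILT} with $\varsigma=L^{-1/2}$ gives
\[
\omega_\alpha=\OP(\vartheta L^{-1/2}+\lambda\iota+r+\lambda^2/L)=\OP(\err).
\]
Also $|X|=\OP(\bar\lambda)$ and $|\D[u^{(L)}]|=\OP(\vartheta)$. Equation~\eqref{readm} now yields the first half of \eqref{MASTER}.

For the second half, \eqref{TILT} and \eqref{moments} give $\log q_*=3\lambda+\OP(\vartheta)$, and Section~\ref{interlude} gives $-\mu^\top U(1)\mu=-\frac23|\mu|^2$. Insert both into \eqref{readD}.

Finally, average the first half of \eqref{MASTER} over $G$. Lemmas~\ref{lem:tilt}(i) and~\ref{lem:fresh} give $|\E_\Pi[M^\perp;G]|=|\E_\Pi[M^\perp;G^c]|\le Ce^{-c/r}$. The contribution of $G^c$ to $(m-m^\GP)/s$ obeys the same bound. Since $e^{-c/r}\le Cr\le C\err$, we obtain \eqref{meanbound}.
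\end{proof}

\subsection{Reading off the exponents}

For fixed labels, $\lambda\asymp L^3/n$ and $r\asymp\lambda/L^2$, with constants that now depend on $y$. Condition \eqref{regime} holds once $\lambda$ is small and $L$ is large. Expanding $\err$ and using $\lambda^2\sqrt\iota\le\lambda^3+\lambda\iota$, we get
\begin{equation}\label{errfixed}
\err\le C\left(\lambda^{5/2}+\lambda^{3/2}L^{-1/2}+\lambda\iota+\lambda^{1/2}L^{-3/2}\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
If $\lambda\to\lambda_\infty$, then $\limsup\err\le C\lambda_\infty^{5/2}$, and \eqref{meanbound} gives (a). In the window of (b) we have $\iota\ll\lambda\ll1$, so $\err=o(\lambda^2)$. The constant in \eqref{MEAN} follows from \eqref{coupling} and $s^5\kappa=S_2S_3$. Part (c) is proved in Appendix~\ref{app:first}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Since $\lambda\to0$, we have $\widehat\Delta/\Delta^\GP\to1$ in $\Pi$-probability. Also $\E_\Pi(LM^\perp)^2\le C\lambda\to0$, and
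\[
L\sqrt{\Delta^\GP}\to3\pi\sqrt{(N+1)/(2N)} .
\]
If $x<\infty$, then $\lambda=O(L^{-1/2})$, and \eqref{errfixed} gives $L\err\to0$. By \eqref{MASTER},
\[
\frac{\widehat m-m^\GP}{\sqrt{\Delta^\GP}}\longrightarrow-\phi x^2\quad\text{in $\Pi$-probability},\qquad
\phi=\frac{2\sqrt2\,S_2S_3}{3645\,\pi^5\sqrt{N(N+1)}}.
\]
After standardization by $m^\GP$ and $\Delta^\GP$, the mixture $\mathcal P$ therefore converges in total variation to $\mathcal N(-\phi x^2,1)$. The distance of this law from $\mathcal N(0,1)$ is $\operatorname{erf}(|\phi|x^2/\sqrt8)$, which is \eqref{LAW}.

If $x=\infty$, then $\err=o(\lambda^2)$ and $L\lambda^2\to\infty$. The standardized mean diverges in probability, so the distance tends to $1$.

For the last claim, shrink the labels if necessary so that $\lambda$ becomes the smaller of its original value and $(r+1/L)^{1/10}$. This changes neither $B$ nor $\kappa$, and \eqref{regime} holds because $n\gg L\log L$. Along indices where no shrinking occurs we have $n\gg L^3$, and the previous paragraph applies. Along the others $r+1/L=\lambda^{10}\to0$. Then $\err+\sqrt r=O(\lambda^{5/2})$ and $sL\lambda^2\asymp\lambda^{5/2}r^{-1/2}\to\infty$, so the standardized mean again diverges.
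\end{proof}

\begin{proof}[Proof of the Corollary]
The mass that $\sum_{i\le k}n^{-i}\mathcal P_{i,L}$ assigns to $(m^\GP,\infty)$ is a polynomial of degree at most $k$ in $L^{7/2}/n$. If the claim failed, this mass would converge, for every $x>0$, to the probability that $\mathcal N(-\phi x^2,1)$ is positive. Interpolation at $k+1$ values of $x$ shows that the limit is a polynomial in $x$. But that probability is bounded and nonconstant, a contradiction.
\end{proof}

\section{Loose ends}\label{ends}

For interpolating ReLU networks, the coupling that governs Bayesian inference is $L^3/n$. The conditional variance responds at first order in this coupling and the mean at second order. Comparing the latter with the predictive standard deviation produces the exponent $7/2$. The vanishing of the label noise is essential to this mechanism, since fixed noise would cap the log-likelihood cost at order one.

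We have not proved that the $1/n$ term takes over beyond $n\asymp L^4$, although we expect it to. We have also not treated large $\lambda$, datasets that grow with $L$, or the leading shift when $S_3=0$. The case of large $\lambda$ looks the most rewarding: there the entrywise nonlinearity of the flow should turn the network into a strongly nonlinear estimator of the location of its labels.

\appendix

\section{Layer by layer}\label{app:flow}

\subsection{The background}

We have $F'(1-\cos\theta)=1-\theta/\pi$. So $F$ is increasing and concave, with $0<F(d)<d$ for $d>0$. The function $F(x^2)/x^2$ is smooth and positive on $[0,1]$, and it equals $1-c_0x+O(x^2)$ with $c_0=2\sqrt2/(3\pi)$.

For any pair of distinct inputs, $x_\ell=(\delta^{(\ell)}_{\alpha\beta})^{1/2}$ therefore decreases to zero and satisfies
\begin{equation}\label{xrec}
x_{\ell+1}^{-1}=x_\ell^{-1}+c_0/2+c_1x_\ell+O(x_\ell^2),
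\end{equation}
where $c_1$ is an absolute constant. Summing once gives $x_\ell^{-1}\sim c_0\ell/2$. Summing again gives $x_\ell=2/(c_0\ell)+O(\ell^{-2}\log(\ell+1))$. A third summation gives
\[
x_\ell^{-1}=\frac{c_0}2\ell+\frac{2c_1}{c_0}\log\ell+O(1).
\]
Only the last term depends on the pair, and \eqref{simplex} follows. These asymptotics are known~\cite{HDR,MP}.

\subsection{Proof of Lemma~\ref{lem:flow}}

Work on $G$, with $\ell<\min(T,L)$. Let $Y_\alpha=1+\bar a_\alpha$, which is close to $1$. Then $q^{(\ell+1)}_\alpha=Y_\alpha q^{(\ell)}_\alpha$. Dropping the pair index, the definition of $d$ gives exactly
\[
\sqrt{Y_\alpha Y_\beta}\,(1+u^{(\ell+1)})=\bar b+\frac{F(d)}{F(\delta)}\frac{Y_\alpha+Y_\beta}{2}-\frac{(\bar a')^2}{2(\sqrt{Y_\alpha}+\sqrt{Y_\beta})^2}.
\]
Hence
\begin{equation}\label{step}
u^{(\ell+1)}=\frac{F(d)}{F(\delta)}-1+\bar b_\ell+O(|\xi_\ell|^2).
\end{equation}

Since $F(d)$ increases and $F(d)/d$ decreases, $F(d)/F(\delta)-1=\pi_\ell u^{(\ell)}$ for some $\pi_\ell\in[0,1]$. Starting from $u^{(1)}=0$, we see that $u^{(\ell+1)}$ is a sum of the terms $\bar b_j+O(|\xi_j|^2)$ with weights in $[0,1]$ that are nondecreasing in $j$. Summation by parts gives $|u^{(\ell+1)}|\le C\rho$. If $C\rho_0<u_0$, then $T>L$. The formula for $\log q_\alpha$ follows from $\log Y_\alpha=\bar a_\alpha+O(|\xi_\ell|^2)$.

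For $\ell\ge2$ we have $d,\delta\le1$. With $x=\sqrt\delta$ and $u=u^{(\ell)}$,
\begin{align*}
\frac{F(d)}{F(\delta)}&=(1+u)\left[1-c_0x(\sqrt{1+u}-1)+O(x^2|u|)\right]\\
&=1+u-\frac{c_0x}2\left(u+\frac34u^2\right)+O(x|u|^3+x^2|u|).
\end{align*}
This also holds for $\ell=1$, where $u=0$. By \eqref{simplex} and \eqref{xrec}, both $c_0xt_{\ell+1}/2$ and $t_{\ell+1}-t_\ell$ equal $c_0\sqrt{\varepsilon_L}/2+O(1/(\ell L))$. Multiplying \eqref{step} by $t_{\ell+1}$ therefore gives
\[
t_{\ell+1}u^{(\ell+1)}=t_\ell u+t_{\ell+1}\bar b_\ell-\frac34(t_{\ell+1}-t_\ell)u^2
+O\left(\frac{|u|^3}L+\frac{|u|}{\ell L}+t_{\ell+1}|\xi_\ell|^2\right).
\]
Summing over layers proves \eqref{FLOW}.\qed

\section{A bordered matrix}\label{app:readout}

Here we prove Lemma~\ref{lem:readout}. Write $\varepsilon=\varepsilon_L$, $\Lambda=\operatorname{diag}(\sqrt{q_1},\dots,\sqrt{q_N})$, $\tilde y=\Lambda^{-1}y$, and $\one=(1,\dots,1)^\top$. Then
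\[
\Kh_{\rm RR}+\eta=\Lambda(\one\one^\top+\varepsilon A)\Lambda,\qquad
\Kh_{{\rm R}*}=\sqrt{q_*}\,\Lambda(\one+\varepsilon A_*).
\]
Here $A_{\alpha\beta}=-d_{\alpha\beta}/\varepsilon$ off the diagonal, $A_{\alpha\alpha}=\eta/(\varepsilon q_\alpha)$, and $(A_*)_\alpha=-d_{\alpha*}/\varepsilon$. Define $\mathbf A$, the weights $\mathbf c$ and a scalar $\zeta$ by
\[
\mathbf A=\begin{pmatrix}A&\one\\ \one^\top&-\varepsilon\end{pmatrix},\qquad
\mathbf A\begin{pmatrix}\mathbf c\\ \zeta\end{pmatrix}=\begin{pmatrix}A_*\\1\end{pmatrix},
\]
and let $\Gamma$ be the upper left block of $\mathbf A^{-1}$. Eliminating $\zeta$ gives
\[
\widehat m=\sqrt{q_*}\,\mathbf c\cdot\tilde y,\qquad
\widehat\Delta=-\varepsilon q_*(\zeta+\mathbf c\cdot A_*),\qquad
\Lik=\frac{\exp[-\tilde y^\top\Gamma\tilde y/(2\varepsilon)]}{\det\Lambda\,\sqrt{\varepsilon^{N-1}|\det\mathbf A|}} .
\]

The matrix $\mathbf A$ is a smooth function of $X$ and of the parameters
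\[
\varpi=\bigl(\varepsilon,\ \eta/\varepsilon,\ (\delta^{(L)}_{\alpha\beta}/\varepsilon-1)_{\alpha\ne\beta}\bigr)=O(1/L).
\]
At $X=\varpi=0$ we have $A=\mathrm{Id}-\one\one^\top$, and $\mathbf A$ is invertible. So $\widehat m/s$, $\widehat\Delta/\varepsilon$, $\tilde y^\top\Gamma\tilde y/s^2$ and $\log|\det\mathbf A|$ are smooth near the origin, uniformly in the bounded vector $y/s$. Since $s^2/(2\varepsilon)=\lambda/r$, this gives the lower bound on $\Lik$. Each of these functions $\Phi$ satisfies
\[
\Phi(X,\varpi)-\Phi(0,\varpi)=\Phi(X,0)-\Phi(0,0)+O(|X|/L),
\]
so it remains to compute at $\varpi=0$.

There $A=\mathrm{Id}-\one\one^\top-u_{\rm RR}$ and $A_*=-\one-u_{{\rm R}*}$. Let $P$ be the orthogonal projection onto $V$. Then $\Gamma$ is the inverse of $P-Pu_{\rm RR}P$ on $V$, and
\[
\Gamma=P+Pu_{\rm RR}P+O(|u|^2),\qquad \mathbf c=\one/N+\Gamma\,\D[u].
\]
Since $Py=s\nu$, expanding $\tilde y^\top\Gamma\tilde y$ gives \eqref{readL}. Expanding $\widehat m=\sum_\alpha\mathbf c_\alpha y_\alpha e^{\omega_\alpha/2}$ gives \eqref{readm}. Finally,
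\[
-(\zeta+\mathbf c\cdot A_*)=\mathbf c^\top A\mathbf c-2\mathbf c\cdot A_*=|\mu|^2-\mu^\top u\mu+O(|u|^2),
\]
with $|\mu|^2=1+1/N$, which gives \eqref{readD}. Setting $X=0$ gives the stated values of $m^\GP$ and $\Delta^\GP$.\qed

\section{Changing the measure}\label{app:tilt}

Here we prove Lemma~\ref{lem:tilt}, using Cram\'er's exponential tilting.

\subsection{Prior tails and part (i)}

For admissible $f$ and $|x|\le c$, Lemma~\ref{lem:neuron} gives $\log\av{e^{xf_\ell}}\le Cx^2$. Chernoff's bound and the maximal inequality for nonnegative supermartingales then give, for $0\le x\le1$,
\[
\PP(|\xi_\ell|\ge x\mid\F_{\ell-1})\le Ce^{-cnx^2},\qquad
\PP\Bigl(\max_k\Bigl|\sum_{\ell\le k}\xi_\ell\Bigr|\ge x\Bigr)\le Ce^{-cx^2/r}.
\]
After decreasing $c$, the first bound implies $\E[e^{cn(|\xi_\ell|\wedge1)^2}\mid\F_{\ell-1}]\le C$. By Jensen's inequality, replacing $n$ with $n/L$ replaces $C$ with $C^{1/L}$. Multiplying over layers, and using Cauchy--Schwarz to include the maximum, we obtain
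\begin{equation}\label{priortail}
\E[e^{cn\Xi};G]\le C^L,\qquad \E\,e^{c(\rho\wedge1)^2/r}\le C .
\end{equation}

In particular $\PP(G^c)\le Ce^{-c/r}\le\frac12$. Lemma~\ref{lem:readout} then gives $\E\Lik\ge ce^{-C\lambda/r}$, while always $\Lik\le\eta^{-N/2}$. By \eqref{regime}, $d\Pi/d\PP\le Ce^{Cc_\flat/r}$. Positivity of $\Kh$ gives $|\widehat m|\le|y|\sqrt{q_*/\eta}$, and $\E q_*=1$. Cauchy--Schwarz now proves (i) when $c_\flat$ is small.

\subsection{The tilted prior and part (ii)}

Let $\psi_\ell=\log\av{e^{\lambda w_\ell/L}}\ge0$, with $\psi_\ell=0$ for $\ell\ge T$. Define a probability measure $\QQ$ by
\[
\frac{d\QQ}{d\PP}=\exp\Bigl(\frac\lambda rM^w-n\sum_{\ell<L}\psi_\ell\Bigr).
\]
Under $\QQ$, given $\F_{\ell-1}$, the neurons of layer $\ell$ are independent, and each is reweighted by $e^{\lambda w_\ell/L-\psi_\ell}$. We have $\E(d\QQ/d\PP)^2\le\E e^{2\lambda M^w/r}\le e^{C\lambda^2/r}$. Cauchy--Schwarz and \eqref{priortail} give
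\begin{equation}\label{Qtail}
\E_\QQ\,e^{c(\rho\wedge1)^2/r}\le e^{C\bar\lambda^2/r},
\end{equation}
and hence $\QQ(G)\ge\frac12$.

On $G$, Taylor's theorem and \eqref{moments} show that $n\sum_\ell\psi_\ell$ is a deterministic number plus $O(\lambda^2(\rho+\iota)/r)$. Together with \eqref{loglik}, this shows that $d\Pi_G/d\QQ$ is proportional to $1_Ge^{\mathcal R}$, where
\[
|\mathcal R|\le C+\frac Cr\left(\lambda\rho^2+\lambda\rho\iota+\lambda^2\rho+\lambda^2\iota\right)
\le\frac Cr\left[(\lambda+\iota)\rho^2+\vartheta^2\right].
\]
The number $\lambda+\iota$ is small, and $(\lambda+\iota)\bar\lambda^2\le C\vartheta^2$. Jensen's inequality applied to \eqref{Qtail} therefore gives $\E_\QQ[e^{2|\mathcal R|};G]\le e^{C\vartheta^2/r}$. The normalization satisfies $\E_\QQ[e^{\mathcal R};G]\ge\QQ(G)^2/\E_\QQ[e^{-\mathcal R};G]$. Since $\vartheta^2\ge r$, we conclude that $\|d\Pi_G/d\QQ\|_{L^2(\QQ)}\le e^{C\vartheta^2/r}$. For every event $\mathcal A$, Cauchy--Schwarz now gives
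\begin{equation}\label{transfer}
\Pi_G(\mathcal A)\le e^{C\vartheta^2/r}\,\QQ(\mathcal A\cap G)^{1/2}\le e^{C\bar\lambda^2/r}\,\PP(\mathcal A\cap G)^{1/4}.
\end{equation}
With \eqref{priortail} this yields
\[
\Pi_G(\rho>x)\le e^{(C\bar\lambda^2-cx^2)/r},\qquad
\Pi_G(\Xi>x)\le e^{C\bar\lambda^2/r+CL-cnx}.
\]
Integrating these tails proves (ii).

\subsection{Part (iii)}

Let $v_\ell=\langle f_\ell^2e^{c_*|\chi|^2}\rangle_\ell$, and let $\langle\cdot\rangle'_\ell$ be the single-neuron average under $\QQ$. Then
\[
\langle f_\ell\rangle'_\ell=\frac\lambda L\av{f_\ell w_\ell}+O(\lambda^2/L^2).
\]
For $|x|\le c$,
\[
\log\langle e^{xf_\ell}\rangle'_\ell-x\langle f_\ell\rangle'_\ell\le\langle e^{xf_\ell}-1-xf_\ell\rangle'_\ell\le Cx^2v_\ell .
\]
Take $\tau=\vartheta/(r\varsigma)$, so that $\tau/n\le\vartheta/\sqrt L\le c$. Put $\widetilde M_k=\sum_{\ell\le k}(\bar f_\ell-\langle f_\ell\rangle'_\ell)$ and
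\[
Z=\max_{\pm}\max_{0\le k<L}\Bigl(\pm\tau\widetilde M_k-\frac{C\tau^2}n\sum_{\ell\le k}v_\ell\Bigr).
\]
For each sign, the exponential of the bracket is a $\QQ$-supermartingale. Hence $\QQ(Z>x)\le2e^{-x}$, and \eqref{transfer} gives $Z=\OP(\vartheta^2/r)$. Therefore
\[
\max_k|\widetilde M_k|\le\frac Z\tau+C\tau r\cdot\frac1L\sum_\ell v_\ell=\OP(\vartheta\varsigma).
\]
The remainders in $\langle f_\ell\rangle'_\ell$ add up to $O(\lambda^2/L)=O(\vartheta\varsigma)$, which proves \eqref{TILT}.\qed

\section{The size of the first-order term}\label{app:first}

Here we prove Theorem~\ref{thm:mean}(c). Fix $y$, $L$ and $\eta$, and let $n\to\infty$. Then $\lambda/r\asymp L^2$ does not depend on $n$. The symbols $O_L$ and $o(1/n)$ may depend on $L$ and $\eta$, while $C$ and $O(\cdot)$ do not. With $\mathcal J=\Lik/\Lik^\GP$,
\[
m-m^\GP=\frac{\E[(\widehat m-m^\GP)\mathcal J]}{\E\mathcal J}.
\]
As in Appendix~\ref{app:tilt}, the contribution of $G^c$ is exponentially small in $n$. Moreover $\E[\rho^k;G]\le C_kr^{k/2}$, and $\E|M^f|^k\le C_kr^{k/2}$ for admissible $f$. By \eqref{loglik}, on $G$,
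\[
\mathcal J-1=\frac\lambda r\left[M^w+O(\rho\iota)\right]+O_L(\rho^2),
\]
so $\E\mathcal J\to1$. We split the numerator according to $\mathcal J=1+(\mathcal J-1)$.

For the first piece, linearize \eqref{step} with the deterministic slope $\delta F'(\delta)/F(\delta)\in[0,1]$. On $G$ this expresses $X$ as a vector of centered sums $M^f$ plus $O(L\rho^2)$. By the smoothness in Lemma~\ref{lem:readout}, $\widehat m-m^\GP$ has the same form. Hence
\[
|\E[\widehat m-m^\GP;G]|\le CL^2/n+o(1/n).
\]

For the second piece, \eqref{FLOW} and \eqref{readm} give $\widehat m-m^\GP=M^f+O(\rho\iota+\rho^2)$ on $G$, where
\[
f=sf^\perp+sf^\parallel+\frac1{2N}\sum_{\alpha\le N}y_\alpha(a_*-a_\alpha).
\]
Since $w_\ell$ involves only the training inputs, $\langle f_\ell^\perp w_\ell\rangle_\ell=0$. By \eqref{fpar} and Lemma~\ref{lem:neuron}, $|\av{f_\ell w_\ell}|\le C(|u^{(\ell)}|+1/\ell)$ on $\{\ell<T\}$. Also $\E[|u^{(\ell)}|;\ell<T]\to0$. Orthogonality of martingale differences then gives
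\[
|\E M^fM^w|\le\frac{C\log L}n+o(1/n).
\]
The terms $O(\rho\iota)$ add at most $Cr\iota=C(\log L)/n$. Multiplying by $\lambda/r\le CL^2$, we conclude that
\[
|\E[(\widehat m-m^\GP)(\mathcal J-1);G]|\le\frac{CL^2\log L}n+o(1/n),
\]
which completes the proof.\qed

\end{document}
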